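# All-Instances Restricted Chase Termination for Weakly Guarded Single-Head TGDs Is Ackermann-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a set of constant-free tuple-generating dependencies (TGDs), does the restricted chase terminate on every database, in every fair order of application? Gogacz, Marcinkowski and Pieris showed how to decide this in elementary time for guarded single-head TGDs. We determine what remains of their theorem for weakly guarded TGDs, a standard extension of guardedness for which oblivious chase termination is still 2ExpTime-complete.

For weakly guarded single-head TGDs the problem is decidable, but Ackermann-complete, and it is non-elementary already for predicates of arity seven. The size of the smallest database that witnesses non-termination has no primitive recursive bound. If one TGD may have two atoms in its head, then the problem is undecidable.

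## 1 Introduction

The *chase* repairs a database that violates a set of TGDs by adding the missing atoms, with nulls as values for the existentially quantified variables. When it stops, it has built a universal model, on which problems such as query answering and data exchange can be solved directly [7].

The *oblivious* chase applies a TGD whenever its body is satisfied. The *restricted* chase does so only if the head is not yet satisfied. It terminates more often, but its behavior depends on the order of applications. The *all-instances termination problem* asks whether the chase stops for every database and every fair order.

### 1.1 The Challenge of Weak Guardedness

The problem is undecidable in general [11], and for the restricted chase with multi-head TGDs it is $\Pi^1_1$-complete [5]. Attention has therefore turned to syntactic classes. Restricted chase termination is decidable for linear TGDs, both single-head [17] and multi-head [10]. The result closest to ours is due to Gogacz, Marcinkowski and Pieris [12], who decide it in elementary time for guarded and for sticky single-head TGDs.

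Guardedness was introduced together with a more liberal condition, *weak guardedness* [4]. It asks a body atom to cover only those variables that may be bound to nulls. Unlike guardedness, it admits all of Datalog. For the oblivious and the semi-oblivious chase, this generality costs nothing: termination is 2ExpTime-complete for both classes, and ExpTime-complete for bounded arity [3]. Those proofs rest on Marnette's *critical database* [18], which has a single constant and witnesses non-termination whenever any database does.

The authors of [12] single out the lack of such a database as one of the main obstacles for the restricted chase, and they circumvent it for the two classes that they study. Can it be circumvented for weakly guarded TGDs, and at what price? To our knowledge, neither decidability nor a non-elementary lower bound was known.

### 1.2 Research Challenges

**Computing without an Initial State.** A lower bound must work for every database, including those that describe a corrupted computation. The database may, for example, make every relation of a simulated machine full. With multi-head TGDs, fairness can be used to stop unwanted computations. With single-head TGDs it cannot, by the Fairness Theorem of [12]. We need a machine that halts from *every* configuration and still runs for an Ackermannian number of steps.

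**Pumping without a Critical Database.** A weakly guarded set can attach to each null a relation over all the constants of the database, and pass it on to the next null. The information carried along a branch of the chase is therefore not bounded in terms of the TGDs. Moreover, when a piece of a derivation is repeated, the atoms that it needs may have to be derived in a new way. Doing so may deactivate the very trigger that we wanted to apply.

### 1.3 Summary of Contributions

Our main result (Theorem 3.2) is that all-instances restricted chase termination for weakly guarded, constant-free, single-head TGDs is Ackermann-complete.

In Section 4, we prove the lower bound. The restricted chase can test two constants for inequality, and with this test it can simulate programs that continually rebuild their own data structures. The same construction yields non-terminating sets whose witnesses all have Ackermannian size. The general plan follows Stockmeyer's yardsticks [22], as used for termination of faulty channel machines by Bouyer et al. [2] and by Lazić, Ouaknine and Worrell [15]. Organizing it by composing and iterating *amplifiers* is an idea from lower bounds for Petri nets [6, 14].

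In Section 5, we prove the matching upper bound. Its core is the *Rank Theorem*: if nulls can be nested to a certain Ackermannian depth, then some database has an infinite derivation. We control the order of applications by a bivalence argument in the style of Fischer, Lynch and Paterson [9]. The bound comes from a controlled descending chain of downward closed sets, a technique of [8, 16]. The final test adapts the chaseable sets of [12].

In Section 6, we show that a single TGD with two head atoms makes the problem undecidable. The proof combines the emergency brake of Krötzsch, Marx and Rudolph [13] with Shmueli's encoding of grammars in Datalog [21].

## 2 Preliminaries

**Instances.** A *term* is a constant or a null. An *instance* is a set of atoms over terms, a *fact* is an atom over constants, and a *database* $D$ is a finite set of facts. Its set of constants is $\mathsf{dom}(D)$. An atom is *over* a set $X$ if all its arguments belong to $X$.

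**Tuple-Generating Dependencies.** A *TGD* is a constant-free sentence $\phi(\bar x,\bar y)\to\exists\bar z\,R(\bar x,\bar z)$, whose body $\phi$ is a non-empty conjunction of atoms. The variables $\bar x$ are its *frontier*. Heads consist of one atom, except in Section 6. Sets $\mathcal T$ of TGDs are finite, and $|\mathcal T|$ is the length of their encoding. The *arity* of $\mathcal T$ is the largest arity of its predicates. A *model* is an instance that satisfies $\mathcal T$.

**Weak Guardedness.** The *affected* positions of $\mathcal T$ form the least set such that:

1. every position of an existential variable in a head is affected, and
2. if a variable occurs in a body only at affected positions, then its positions in the head are affected.

The set $\mathcal T$ is *weakly guarded* [4] if every body has an atom, the *weak guard*, that contains all the variables occurring in that body only at affected positions. We write $\mathbb{WG}$ for the class of weakly guarded sets of single-head TGDs. An atom is *proper* if it has nulls only at affected positions.

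**Fast-Growing Complexity.** We follow [20]. Let
$$F_0(x)=x+1,\qquad F_{k+1}(x)=F_k^{\,x+1}(x),\qquad F_\omega(x)=F_{x+1}(x),$$
where exponents denote iteration. The value $F_k(x)$ is monotone in $k$ and in $x$, and every primitive recursive function is eventually bounded by some $F_k$.

For $3\le\alpha\le\omega$, let $\mathscr F_{<\alpha}$ consist of the functions computable in time bounded by a fixed iterate of some $F_j$ with $j<\alpha$. The class $\mathbf F_\alpha$ consists of the problems decidable in time $F_\alpha(p(n))$ for some $p\in\mathscr F_{<\alpha}$. Hardness refers to many-one reductions in $\mathscr F_{<\alpha}$. The classes $\mathbf F_3$ and $\mathbf F_\omega$ are called Tower and Ackermann. Problems that are hard for them are, respectively, not elementary and not primitive recursive.

## 3 The Chase Procedure

A *trigger* on an instance $I$ is a pair $(\sigma,h)$, where $\sigma\in\mathcal T$ and $h$ maps the body of $\sigma$ into $I$. Its *key* is obtained from the head of $\sigma$ by applying $h$ to the frontier, and renaming the existential variables to $z_1,z_2,\ldots$ in order of first occurrence. An atom *matches* a key if it results from the key by substituting terms for variables. The trigger is *active* if no atom of $I$ matches its key.

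A *step* applies an active trigger. It adds the key with its variables replaced by distinct fresh nulls, and the added atom is the *birth atom* of those nulls. A *derivation* from $I$ is a finite or infinite sequence of steps. Finite derivations need not be maximal, and the atoms of a derivation include those of $I$. No key is used twice in a derivation. We may therefore let the fresh nulls depend only on the key, by any injective naming that avoids the nulls of $I$.

If $\mathcal T\in\mathbb{WG}$ and $I$ consists of proper atoms, then all derived atoms are proper. In that case, all the nulls in the image of a body occur in the image of its weak guard.

**Entailment.** Let $S$ be a finite instance, and $\kappa$ a key whose terms occur in $S$; an atom counts as a key without variables. We say that $S$ *entails* $\kappa$ if every model that includes $S$ contains a match of $\kappa$. The universality of the chase [7] gives:

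- **(E1)** $S$ entails $\kappa$ iff some derivation from $S$ contains a match of $\kappa$.
- **(E2)** If $S$ entails $\kappa$ and $\theta$ is any map on terms, then every model that includes $\theta(S)$ contains a match of $\theta(\kappa)$.

**The Termination Problem.** An infinite derivation is *fair* if every trigger that is active at some point is inactive at a later point. The class $\mathbb{CT}$ consists of the sets $\mathcal T$ for which no database has a fair infinite derivation. For a class $\mathbb C$ we consider:

> PROBLEM: $\mathsf{CT}(\mathbb C)$
>
> INPUT: A set $\mathcal T\in\mathbb C$.
>
> QUESTION: Does $\mathcal T$ belong to $\mathbb{CT}$?

The following result lets us ignore fairness until Section 6.

**Theorem 3.1 (Fairness [12]).** *If a database has an infinite derivation w.r.t. a set of single-head TGDs, then it has a fair infinite one.*

Our main result follows from Theorems 4.1 and 5.1:

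**Theorem 3.2.** $\mathsf{CT}(\mathbb{WG})$ *is Ackermann-complete.*

## 4 Chase Termination & Immortal Programs

This section establishes the lower bounds.

**Theorem 4.1.**

1. $\mathsf{CT}(\mathbb{WG})$ *is Ackermann-hard.*
2. *For each $a\ge7$, its restriction to arity at most $a$ is $\mathbf F_{a-4}$-hard.*
3. *For $k\ge2$, one can construct, in time elementary in $k$, a set $\mathcal T_k\in\mathbb{WG}\setminus\mathbb{CT}$ such that every database with an infinite derivation has at least $F_k(k)$ constants.*

We first translate a simple programming language into weakly guarded TGDs. We then show that programs with small counters can simulate programs with very large ones, whatever configuration they start in.

### 4.1 Non-Termination via Immortal Programs

**Definition 4.2.** A *program* has finitely many *counters*, finitely many *relation variables* of arity at least $0$, and a finite directed graph whose edges carry instructions. It is executed *at* a pair $(N,\Delta)$, where $N\ge2$ and $\Delta$ is a finite non-empty set. A *configuration* consists of a node, a value in $\{0,\ldots,N-1\}$ for each counter, and a *store*, which assigns a relation over $\Delta$ to each relation variable. There are two kinds of instructions.

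- The *counter instructions* are $c:=0$, $c:=c+1$, $c:=c-1$, the tests $c=0$, $c=N-1$, $c=c'$, and the negations of these tests. An edge cannot be taken if its test fails or a counter would leave its range.
- A *store instruction* has parameters $\bar y$, a *test*, and finitely many *update rules*. The test is a conjunction of relation atoms and inequalities over $\bar y$. An update rule has the form $R(\bar x)\leftarrow\psi$, where $\psi$ is a possibly empty conjunction of relation atoms, and each variable of $\bar x$ occurs in $\psi$ or in $\bar y$. To execute the instruction, choose values in $\Delta$ for $\bar y$ that pass the test. The new value of each $R$ is the set of tuples that its rules produce from the old store, with $\bar y$ fixed.

The program is *immortal at* $(N,\Delta)$ if it has an infinite run from some configuration. ∎

We write updates as simultaneous assignments, and relations that are not mentioned are copied. A *skip* copies all relations. The *arity* of a program is the largest arity of its relation variables. All the programs that we build have at most two parameters and one inequality per instruction.

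Store instructions are *monotone*: a larger store permits the same choice of parameters and leads to a larger store.

**Proposition 4.3.** *From a program $P$ without counters, one can construct in polynomial time a set $\mathcal T_P\in\mathbb{WG}$ such that:*

1. *if $P$ is immortal over some $\Delta$, then some database has an infinite derivation w.r.t. $\mathcal T_P$;*
2. *if $D$ has an infinite derivation w.r.t. $\mathcal T_P$, then $P$ is immortal over $\mathsf{dom}(D)$.*

*If $P$ has arity $r$, and at most two parameters and one inequality per instruction, then $\mathcal T_P$ has arity at most $\max(7,r+2)$.*

Here is the construction. A configuration is attached to a pair $(u,z)$ of terms, the previous and the current moment. The atom $\mathit{At}_q(u,z)$ records the node, and the atoms $R(u,z,\bar x)$ record the store. For a conjunction $\psi$ of relation atoms, $\psi^{u,z}$ is obtained by putting $u,z$ in front of the arguments of each atom.

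Consider an edge $e$ from $q$ to $q'$ with parameters $\bar y$. Let its test consist of the atoms $\phi$ and the inequalities $s_1\ne t_1,\ldots,s_m\ne t_m$. Put $s_0=z$, $t_0=u$ and $\bar s=(s_0,\ldots,s_m)$. Let $\bar s^{\,i}$ be $\bar s$ with its entry number $i$ replaced by $t_i$. We abbreviate $G_e(u,z,\bar y,\bar v,w)$ as $G_e[\bar v;w]$, and write $\mathit{Dom}(\bar y)$ for the conjunction of the atoms $\mathit{Dom}(y)$ with $y$ in $\bar y$. The TGDs for $e$ are:

$$
\begin{aligned}
&\text{(R1)} & \mathit{At}_q(u,z),\ \mathit{Dom}(\bar y),\ \phi^{u,z}\ &\to\ G_e[\bar s^{\,0};z]\\
&\text{(R2)} & G_e[\bar s^{\,i-1};z]\ &\to\ G_e[\bar s^{\,i};z] &&\text{for }1\le i\le m\\
&\text{(R3)} & G_e[\bar s^{\,m};z]\ &\to\ \exists w\,G_e[\bar s;w]\\
&\text{(R4)} & G_e[\bar s;w]\ &\to\ \mathit{At}_{q'}(z,w)\\
&\text{(R5)} & G_e[\bar s;w],\ \psi^{u,z}\ &\to\ R(z,w,\bar x) &&\text{for each update rule }R(\bar x)\leftarrow\psi.
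\end{aligned}
$$

If $s_i$ and $t_i$ have the same value, then $G_e[\bar s^{\,i};z]$ matches the key of (R3), and no null is created. Rules (R4) and (R5) may still produce a configuration attached to $(z,z)$. Such a configuration fails the extra inequality $s_0\neq t_0$, so it never creates a null either. The full proof is in Appendix A.

### 4.2 The Amplification Theorem

**Arrays.** An *array program* is a program in which some relation variables form the *window*. Its configurations also have $N$ *cells*, each holding a value for every window variable. For a counter $i$, the extra instruction $\mathsf{swap}(i)$ exchanges the contents of the window and of cell number $i$.

We eliminate the array by naming the cells with elements of $\Delta$. The names in the initial store cannot be trusted, so each access builds a new list of names and verifies that they are distinct.

Let $P^\circ$ be obtained from the array program $P$ by replacing each $\mathsf{swap}(i)$ with the code below. It uses new counters $j,k$, new unary relations $H,H',U,U',V$, and new binary relations $E,E'$. For each window variable $W$ of arity $r$, it also uses new relations $A_W,A'_W$ of arity $r+1$. Assignments that mention $W$ are made for all window variables at once, and $R[U]$ denotes $\{\bar x:\exists y\,(U(y)\wedge R(y,\bar x))\}$.

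```
 1  choose y;  H' := {y},  U' := {y},  E' := ∅
 2  for j = 1, ..., N-1:
 3      choose y;  V := {y},  U := H'
 4      for k = 0, ..., j-1:
 5          choose y, y' with U(y), V(y'), y ≠ y';  U := E'[U]
 6      E' := E' ∪ (U' × V),  U' := V
 7  U := H,  U' := H',  A'_W := ∅
 8  for j = 0, ..., N-1:
 9      if j ≠ i:  A'_W := A'_W ∪ (U' × A_W[U])
10      else:      A'_W := A'_W ∪ (U' × W),  W := A_W[U]
11      U := E[U],  U' := E'[U']
12  H := H',  E := E',  A_W := A'_W
```

**Lemma 4.4.** *No infinite run stays inside this code, and it can be executed from beginning to end iff $|\Delta|\ge N$. If $P^\circ$ is immortal at $(N,\Delta)$, then so is $P$. The converse holds if $|\Delta|\ge N$.*

*Proof.* Every cycle in the code either increments $j$ without resetting it, or lies in the inner loop and increments $k$ without resetting it. This gives the first claim.

Consider an execution from line 1, with an arbitrary store. By induction, when iteration $j$ of line 2 begins, there are distinct $d_0,\ldots,d_{j-1}$ such that $H'=\{d_0\}$, $E'$ is the path through them in this order, and $U'=\{d_{j-1}\}$. Indeed, lines 4–5 succeed exactly when the element chosen in line 3 differs from all of them. So lines 1–6 can be completed iff $|\Delta|\ge N$, and lines 7–12 never block.

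Call a store *well formed* if $E$ is a path through $N$ distinct elements $d_0,\ldots,d_{N-1}$ and $H=\{d_0\}$. It represents the array whose cell $j$ holds the relations $A_W[\{d_j\}]$. Every complete execution ends in a well formed store. If it also begins in one, then lines 7–12 traverse the old and the new path together, and perform exactly $\mathsf{swap}(i)$.

An infinite run of $P^\circ$ eventually leaves any copy of the code in which it starts. If it never enters a copy again, the rest is a run of $P$. Otherwise, it simulates a run of $P$ from the end of its first complete execution on. For the converse, start from a well formed store. □

**Libraries.** A *library for* a set $C$ of counters is a program with an *entry node* for each counter instruction over $C$, and an *exit node* without outgoing edges.

Let $P$ be a program with counters $C$, and $L$ a library for $C$. The program $P[L]$ replaces each edge of $P$ that carries a counter instruction $o$ with a copy of the graph of $L$. Skip edges lead from the source of that edge to the entry node of $o$, and from the exit node to the target of that edge. All the copies share their relations and counters, which are renamed apart from those of $P$. The counters of $P$ disappear.

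Substitution can also be applied to a library, and $P[L[L']]=(P[L])[L']$. If $L$ has an array, then $P[L^\circ]=(P[L])^\circ$.

**Definition 4.5.** Let $f$ be monotone with $f(N)\ge N$. An array-free library $L$ for $C$ is an *$f$-amplifier* if, for every array-free program $P$ with counters $C$ and every $(N,\Delta)$:

1. if $P[L]$ is immortal at $(N,\Delta)$, then $P$ is immortal at $(f(N),\Delta)$, and
2. the converse holds whenever $|\Delta|\ge f(N)$. ∎

Amplifiers compose. If $L$ is an $f$-amplifier, and $L'$ is an $f'$-amplifier for the counters of $L$, then $L[L']$ is an $(f\circ f')$-amplifier.

**Theorem 4.6 (Amplification).** *For each $k\ge0$, one can construct in time elementary in $k$ an $f_k$-amplifier $L_k$ for three counters, where $f_k\ge F_k$. It has three counters of its own, and arity at most $k+2$.*

The proof uses two lemmas. The first also serves to reduce the number of counters.

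**Lemma 4.7.** *For every finite $C$, there is a $2^N$-amplifier for $C$ with three counters and arity $2$.*

*Proof.* We give a library with an array and one counter $i$, and apply Lemma 4.4. The window has nullary relations $B_{c,0},B_{c,1}$ for each $c\in C$. A cell is *clean* if exactly one of the two holds for each $c$. An array of clean cells represents, in binary, a value below $2^N$ for each $c$.

Consider a counter instruction $o$. The relation that it imposes on the old and the new values is recognized by a finite automaton, independent of $N$, that reads all their digits in parallel, least significant first. The code for $o$ keeps the state of this automaton in its control graph. For $i=0,\ldots,N-1$, it does the following:

1. execute $\mathsf{swap}(i)$;
2. guess an old digit $b_c$ and a new digit $b'_c$ for each $c$, and feed them to the automaton;
3. test that each $B_{c,b_c}$ holds, make each $B_{c,b'_c}$ true, and make each $B_{c,1-b'_c}$ false;
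4. execute $\mathsf{swap}(i)$ again.

It then moves to the exit node if the automaton accepts.

No infinite run stays in the library. A complete call leaves all cells clean, and on clean cells it simulates $o$ exactly. Hence every infinite run of $P[L]$ has a suffix that simulates a run of $P$ with bound $2^N$. Conversely, every such run of $P$ can be simulated from clean cells. □

**Lemma 4.8.** *Let $L$ be an $f$-amplifier for three counters, with three counters of its own and arity $r\ge2$. One can construct in polynomial time an $f^*$-amplifier for three counters, where $f^*(N)=f^N(N)$, with six counters and arity $r+1$.*

*Proof.* Let $L^1=L$ and $L^{n+1}=L[L^n]$. By composition, $L^N$ is an $f^N$-amplifier. It consists of *levels* $0,\ldots,N-1$, each with its own copy of the relations of $L$. A node of $P[L^N]$ outside $P$ is given by a counter edge of $P$, a stack $e_0,\ldots,e_{d-1}$ of counter edges of $L$ with $d<N$, and a node of $L$. Only level $N-1$ acts on actual counters.

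We build one library $L^*$ with an array that behaves like $L^N$ whenever the bound is $N$. It has the three counters of $L$ and a counter $d$. Its window consists of the relations of $L$ and a nullary flag $\mathit{Ret}_e$ for each counter edge $e$ of $L$. It keeps the nodes and the store edges of $L$, and has the following additional code.

- *Entry for $o$.* Execute $d:=0$ and $\mathsf{swap}(d)$. Go to the entry node of $o$ in $L$.
- *A counter edge $e$ of $L$ with instruction $o$.* If $d=N-1$, execute $o$ and go to the target of $e$. Otherwise, make $\mathit{Ret}_e$ the only true flag. Execute $\mathsf{swap}(d)$, $d:=d+1$, $\mathsf{swap}(d)$, and go to the entry node of $o$ in $L$.
- *The exit node of $L$.* Execute $\mathsf{swap}(d)$. If $d=0$, go to the exit node of $L^*$. Otherwise, execute $d:=d-1$ and $\mathsf{swap}(d)$, choose an edge $e$ such that $\mathit{Ret}_e$ holds, and go to the target of $e$.

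At a node of $L$, we regard the window as level $d$, and each cell $j\ne d$ as level $j$. At a node of $P$, each cell $j$ is level $j$. With this correspondence, every run of $P[L^N]$ at $(N,\Delta)$ is simulated by $P[L^*]$, if we initially set the flags according to the stack.

Conversely, consider an infinite run of $P[L^*]$. The additional code has no cycles, so we may assume that the run starts at a node of $P$ or of $L$. In the second case, the initial flags are arbitrary and we have to supply a stack. For each $j<d$, let $e_j$ be the edge chosen at the first return to level $j$, or any counter edge if there is no such return. Every other return reads flags that were set during the run by the corresponding call. So the run simulates an infinite run of $P[L^N]$.

Thus $P[L^*]$ and $P[L^N]$ are either both immortal at $(N,\Delta)$ or both not. By Lemma 4.4, $(L^*)^\circ$ is the required amplifier. □

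*Proof of Theorem 4.6.* Lemma 4.7 provides $L_0$, with $f_0(N)=2^N$. To obtain $L_{k+1}$, apply Lemma 4.8 to $L_k$, and substitute into the result the amplifier of Lemma 4.7 for six counters. Then
$$f_{k+1}(N)=f_k^{\,2^N}(2^N)\ \ge\ F_k^{\,N+1}(N)=F_{k+1}(N).$$
Each of the $k$ rounds takes polynomial time and raises the arity by one. □

### 4.3 Finalizing the Proof

Let $P$ be a program with three counters and arity at most $2$, and fix $k$ and $N$. Move the counters of $P[L_k]$, with bound $N$, into the control graph, which multiplies its size by $N^3$. Proposition 4.3 then gives a set $\mathcal T(P,k,N)\in\mathbb{WG}$ of arity at most $\max(7,k+4)$.

**Hardness.** For a deterministic two-counter machine $M$, let $P_M$ be the following program. It sets its three counters to zero, and simulates $M$ on two of them while incrementing the third at each step. If $M$ accepts, it starts again. Every infinite run restarts infinitely often. So $P_M$ is immortal at $(B,\Delta)$ iff $M$ accepts in fewer than $B$ steps. It follows that
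$$\mathcal T(P_M,k,N)\notin\mathbb{CT}\iff M\text{ accepts in fewer than }f_k(N)\text{ steps}.$$

Let $3\le\alpha\le\omega$, and let $A$ be decidable in time $F_\alpha(p(n))$ with $p\in\mathscr F_{<\alpha}$. Given an input $w$, put $m=p(|w|)+|w|+2$. Let $k=\alpha$ if $\alpha$ is finite, and $k=m+1$ otherwise.

Two-counter machines simulate Turing machines with elementary overhead [19]. We can therefore construct a machine $M$ that accepts iff $w\notin A$, and in that case takes fewer than
$$F_2^{\,c}(F_k(m))\ \le\ F_k(m+c)$$
steps, where $c$ depends only on $A$. Then $w\in A$ iff $\mathcal T(P_M,k,m+c)\in\mathbb{CT}$. This reduction is in $\mathscr F_{<\alpha}$, which proves items (1) and (2) of Theorem 4.1.

**Large Witnesses.** Let $Q$ consist of a single loop labeled $\mathsf{swap}(i)$, with an empty window. By Lemma 4.4, $Q^\circ$ is immortal at $(B,\Delta)$ iff $|\Delta|\ge B$. Hence $Q^\circ[L_k]$ is immortal at $(k,\Delta)$ iff $|\Delta|\ge f_k(k)$. By Proposition 4.3, $\mathcal T_k=\mathcal T(Q^\circ,k,k)$ satisfies item (3). □

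## 5 Chase Termination & Ranks

We now show that the lower bounds of Section 4 are essentially the best possible.

**Theorem 5.1.** *There is a constant $c$ such that, for $\mathcal T\in\mathbb{WG}$ of arity $a$, membership in $\mathbb{CT}$ is decidable in time $F_{a+c}(|\mathcal T|+c)$. If $\mathcal T\notin\mathbb{CT}$, then some database with at most that many constants has an infinite derivation.*

In a derivation from a database, constants have *rank* $0$. The rank of a null is one more than the largest rank of a term in the key that creates it, and it is $1$ if that key has no terms. There are finitely many terms of each rank, so an infinite derivation creates nulls of all positive ranks. The main work is to prove an effective converse.

**Theorem 5.2 (Rank).** *There is a constant $c_1$ with the following property. Let $\mathcal T\in\mathbb{WG}$ have arity $a$, and let $d=F_{a+c_1}(|\mathcal T|+c_1)$. If a derivation from a database $D$ creates a null of rank $d$, then some database with at most $|\mathsf{dom}(D)|+2a$ constants has an infinite derivation.*

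Fix such $\mathcal T$ and $D$. Let $\Gamma$ be a set of $a$ new constants, and $\Delta=\mathsf{dom}(D)\cup\Gamma$. Towards a contradiction, assume that the conclusion fails. Since nulls can be renamed to constants, this means:

$$\text{every derivation from an instance with at most }|\Delta|+a\text{ terms is finite.}\tag{$*$}$$

### 5.1 Non-Termination via Trails

Let $Z$ be a set of nulls in a derivation. The *$Z$-local* nulls are those of $Z$ and, inductively, those created by a step whose key contains a $Z$-local null. An atom is $Z$-local if it contains such a null, and a step is $Z$-local if its key does. Weak guardedness allows us to move the local steps to another context.

**Lemma 5.3 (Locality).** *Let $\delta$ be a derivation from an instance $J$ of proper atoms, and let $\beta\in J$. Let $Z$ be a set of nulls of $\beta$ that occur in no other atom of $J$, and let $O$ be the set of the other nulls of $\beta$. Suppose that the instance $Y$ has no $Z$-local nulls, and contains every atom of $\delta$ whose nulls all belong to $O$. Then the $Z$-local steps of $\delta$ form a derivation from $Y\cup\{\beta\}$, which contains all the $Z$-local atoms of $\delta$.*

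The lemmas of this subsection are proved in Appendix B.

A *state* is a triple $(\beta,Z,Y)$. Here $\beta$ is a proper atom with constants from $\Delta$, and $Z$ is a non-empty set of its nulls, thought of as newly born. With $O$ denoting the other nulls of $\beta$, the set $Y$ consists of proper atoms over $\Delta\cup O$ and includes all facts over $\Delta$.

For a state with index $m$, we write $O_m$ for this set of other nulls, and put $S_m=Y_m\cup\{\beta_m\}$. We write $\kappa_m$ for the key obtained from $\beta_m$ by replacing the nulls of $Z_m$ with variables.

**Definition 5.4.** A *trail* is a finite or infinite sequence of states $(\beta_m,Z_m,Y_m)$ such that, whenever the indices exist:

- **(T1)** the nulls of $Z_{m+1}$ occur in no earlier state, $O_{m+1}\subseteq O_m\cup Z_m$, and $O_{m+1}\cap Z_m\ne\emptyset$;
- **(T2)** $S_m$ entails $\kappa_{m+1}$;
- **(T3)** $Y_{m+1}$ is the set of atoms over $\Delta\cup O_{m+1}$ that $S_m$ entails;
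- **(T4)** $Y_m$ contains every atom over $\Delta\cup O_m$ that $S_m$ entails. ∎

In derivations from $S_q$, we name the nulls so that, for $m>q$, a step with key $\kappa_m$ adds exactly $\beta_m$, and no other step creates a null of $Z_m$. By (T1), a derivation that contains $\beta_p$ then contains $\beta_q,\ldots,\beta_p$. For $q<p$, we say that:

- $q$ *reaches* $p$ if some derivation from $S_q$ contains $\beta_p$;
- $q$ *blocks* $p$ if some finite derivation from $S_q$ contains a match of $\kappa_p$, but not $\beta_p$.

Both can hold, since the order of the steps matters.

We write $[q,p]$ for an interval of indices, and also for the corresponding segment of a trail. An *isomorphism* between two segments is a permutation of $\Delta$, together with a bijection of nulls, that carries the states of the first to those of the second, in order. Whether $q$ reaches or blocks $p$ depends only on the isomorphism type of $[q,p]$.

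**Lemma 5.5.** *The following hold in every trail.*

1. *Let $q<m<p$. If $q$ reaches $p$, then $m$ reaches $p$. If $q$ blocks $p$, then $m$ blocks $p$.*
2. *Let $M\supseteq S_q$ be a model, and let $m>q$ be the least index with $\beta_m\notin M$. Then $M$ contains $Y_m$ and a match of $\kappa_m$.*

Given pairs $(\beta_m,Z_m)$ that satisfy (T1), we define sets $X(i,m)$ for $i\le m$ as follows:

- $X(i,i)$ is the set of *all* proper atoms over $\Delta\cup O_i$;
- $X(i,m+1)$ is the set of atoms over $\Delta\cup O_{m+1}$ entailed by $X(i,m)\cup\{\beta_m\}$.

Thus $X(i,m)$ is what is known at $m$ if everything is assumed at $i$. Entailed atoms are proper by (E1), and so $X(i-1,m)\subseteq X(i,m)$. If these two sets are equal for some $m$, then they are equal for all larger $m$.

**Lemma 5.6.** *There are pairs $(\beta_m,Z_m)$ for $1\le m\le d$, with no constants from $\Gamma$, such that for every $i$ the states $(\beta_m,Z_m,X(i,m))$, $i\le m\le d$, form a trail in which every index reaches all later ones.*

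We fix these pairs, and show in three steps that there cannot be as many as $d$ of them.

### 5.2 Step 1: A State Cannot Both Reach and Block Its Own Copy

Suppose that the order of the steps decides whether $\beta_p$ is born. We find an order in which some $\beta_m$ is born just before it becomes redundant. The chase can then derive all of $Y_m$ without touching the nulls of $Z_m$, and afterwards start afresh from state $m$. This is the place where single heads are essential.

**Lemma 5.7 (Bivalence).** *If $q$ both reaches and blocks $p$ in a trail, then the states $q$ and $p$ are not isomorphic.*

*Proof.* Write $J+\alpha$ for $J\cup\{\alpha\}$. We begin with an observation.

(†) *Let two active triggers on $J$ have distinct keys $\kappa,\kappa'$ and add the atoms $\alpha,\alpha'$. Suppose that $\alpha'$ matches $\kappa$. If $M$ can be derived from $J+\alpha'$, then $M+\alpha$ can be derived from $J+\alpha$.*

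First, $\alpha$ does not match $\kappa'$. Otherwise the two keys would have the same terms at the same positions, and the same pattern of variables, so they would be equal. Hence $J+\alpha+\alpha'$ can be derived from $J+\alpha$.

Next, the derivation from $J+\alpha'$ to $M$ never uses $\kappa$, so the new nulls of $\alpha$ occur in none of its keys. Since $\alpha'$ results from $\alpha$ by substituting terms for those nulls, any of these keys that $\alpha$ matches is also matched by $\alpha'$. All its steps therefore remain possible in the presence of $\alpha$. This proves (†).

Let $h(m)$ be the largest number of $Z_m$-local steps in a derivation from $S_m$. It is finite by $(*)$ and König's Lemma, and it depends only on the isomorphism type of state $m$. We show that $h(q)>h(m)$ for some $m$ with $q<m\le p$. This suffices: if $m<p$, then $m$ reaches and blocks $p$ by Lemma 5.5(1), and induction on $p-q$ gives $h(q)>h(p)$.

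Only finitely many instances can be derived from $S_q$. Those without active triggers are models. Call such a model *good* if it contains $\beta_p$, and *bad* otherwise. By hypothesis, both kinds can be derived from $S_q$.

Choose a maximal derivable instance $J$ from which both kinds can still be derived. Then $J$ has successors $J+\alpha$ and $J+\gamma$ such that only good models can be derived from the first, and only bad ones from the second. The two steps have distinct keys $\kappa_\alpha$ and $\kappa_\gamma$. There are three cases.

*Case 1: neither atom matches the key of the other.* Then $J+\alpha+\gamma$ can be derived from both successors, which is impossible.

*Case 2: $\alpha$ matches $\kappa_\gamma$.* Derive a good model $M$ from $J+\alpha$. By (†), $M+\gamma$ can be derived from $J+\gamma$. It contains $\beta_p$, which is again impossible.

*Case 3: $\gamma$ matches $\kappa_\alpha$.* Derive a bad model $M$ from $J+\gamma$. By (†), $M+\alpha$ can be derived from $J+\alpha$. Let $m>q$ be least with $\beta_m\notin M$, so that $m\le p$. By Lemma 5.5(2), $M$ contains $Y_m$ and a match of $\kappa_m$. A good model can be derived from $M+\alpha$, and it contains $\beta_m$, although the key $\kappa_m$ can no longer be used. Therefore $\alpha=\beta_m$.

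We have derived $M+\beta_m$ from $S_q$, where $M\supseteq Y_m$ and $M$ has no null of $Z_m$. Take a derivation from $S_m$ with $h(m)$ many $Z_m$-local steps, and choose its fresh nulls outside $M$. By (E1) and (T4), its atoms over $\Delta\cup O_m$ belong to $Y_m$. By Lemma 5.3 with $Y=M$, its $Z_m$-local steps can be performed from $M+\beta_m$. They are all $Z_q$-local, and so is the step that added $\beta_m$. Hence $h(q)>h(m)$. □

### 5.3 Step 2: Trails Cannot Be Pumped

**Lemma 5.8.** *Consider a trail in which every index reaches all later ones. There are no $u<v$ and $g\ge1$ such that:*

1. *the segments $[u,u+g]$ and $[v,v+g]$ are isomorphic, and*
2. *every state $p$ with $u+g<p\le v+g$ is isomorphic to one of the $g$ states before it.*

*Proof.* Suppose that such numbers exist, and let $u+g<p\le v+g$. Then $p-g$ does not block $p$. Otherwise, by Lemma 5.5(1), the state given by condition (2) would both reach and block $p$, contrary to Lemma 5.7.

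We extend the segment $[u,v+g]$ to a new, infinite trail with the following property: for each $n>u+g$, the segment $[n-g,n]$ is isomorphic to an original segment $[p-g,p]$ with $u+g<p\le v+g$.

At each stage, the last $g+1$ states are isomorphic to some $[p-g,p]$ with $u+g\le p<v+g$; here we use condition (1) to replace $v+g$ by $u+g$. Extend this isomorphism by sending $Z_{p+1}$ to unused nulls, and append the image of state $p+1$. This preserves (T1)–(T4). In the resulting trail, $n-g$ does not block $n$, for any $n>u+g$.

Since $u$ reaches $u+g$, assumption $(*)$ gives a derivation from $S_u$ that ends in a finite model $M$ containing $\beta_{u+g}$. Let $n>u$ be least with $\beta_n\notin M$, so that $n>u+g$. By Lemma 5.5(2), $u$ blocks $n$. By Lemma 5.5(1), $n-g$ blocks $n$, a contradiction. □

The consequence is that a long trail cannot forget its past quickly. Call an index $i$ *$\ell$-persistent* if $X(i-1,i+\ell)\ne X(i,i+\ell)$.

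**Lemma 5.9.** *There is a number $\Lambda(\ell)>\ell$, primitive recursive in $\ell$, $a$ and $|\mathcal T|$, such that every interval $[e,e+\Lambda(\ell)]\subseteq[1,d]$ includes $[i-1,i+\ell]$ for some $\ell$-persistent $i$.*

*Proof.* A sequence of $n$ pairs $(\beta_m,Z_m)$ has at most $t(n)=(|\mathcal T|(4an)^a)^n$ isomorphism types. Indeed, number its constants and its nulls by first occurrence, and mark the arguments that belong to the respective $Z_m$. Put
$$g_0=1,\qquad g_{r+1}=g_r+t(\ell+g_r+1)+1,\qquad\Lambda(\ell)=\ell+g_{t(\ell+1)}.$$

Suppose that the claim fails for $e$, and let $I=[e+\ell,e+\Lambda(\ell)]$. For each $p\in I$, we then have
$$X(e,p)=X(e+1,p)=\cdots=X(p-\ell,p).$$
Consider the trail with $Y_m=X(e,m)$. The type of a segment $[p,p+g]\subseteq I$ is determined by the type of the pairs with indices $p-\ell,\ldots,p+g$. So these segments have at most $t(\ell+g+1)$ types.

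We claim that any $g_r$ consecutive indices of $I$ carry more than $r$ types of states. This is clear for $r=0$. Assume it for $r$, put $g=g_r$, and suppose that an interval $I'\subseteq I$ of $g_{r+1}$ indices carries at most $r+1$ types. Then any $g$ consecutive indices of $I'$ carry all of these types. Moreover, $I'$ has $t(\ell+g+1)+1$ segments of $g+1$ states, so two of them are isomorphic. This contradicts Lemma 5.8, and the claim follows.

For $r=t(\ell+1)$, the claim says that $I$ carries more than $t(\ell+1)$ types of states, which is impossible. □

### 5.4 Step 3: A Descending Chain

Let $\ell_0=0$ and $\ell_{n+1}=\Lambda(\ell_n)$. Let $n^*$ be the largest number with $\ell_{n^*}<d$, and put $i_{n^*}=1$. For $n=n^*-1,\ldots,0$, Lemma 5.9 provides an $\ell_n$-persistent index $i_n$ with
$$[i_n-1,\ i_n+\ell_n]\ \subseteq\ [i_{n+1},\ i_{n+1}+\ell_{n+1}].$$

The index $m=i_0$ lies in all the intervals $[i_n,i_n+\ell_n]$. Let $V_n=X(i_n,m)$. For $n<n^*$, persistence gives $V_{n+1}\subseteq X(i_n-1,m)\subsetneq V_n$. Hence
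$$V_0\supsetneq V_1\supsetneq\cdots\supsetneq V_{n^*}.$$

We must bound the length of this chain independently of $|\Delta|$. Let $K_n$ be the set of constants in $\beta_{i_n},\ldots,\beta_{m-1}$. It has at most $a\ell_n$ elements, and it is disjoint from $\Gamma$. By (E2) and induction along the definition of $X$, the set $V_n$ is closed under every map $\Delta\to\Delta$ that fixes $K_n$ pointwise, with nulls left unchanged.

Write $\alpha\sqsubseteq\alpha'$ if $\alpha$ is the image of $\alpha'$ under a map $\Delta\to\Delta$ that moves only elements of $\Gamma$. This is a preorder, and every $V_n$ is downward closed. The *dimension* of an atom is the number of distinct elements of $\Gamma$ in it. An atom strictly below another has smaller dimension. Let $\mathbf v_n\in\mathbb N^{a+1}$ list the numbers of maximal atoms of $V_n$ of dimension $a,a-1,\ldots,0$.

**Lemma 5.10.** *The entries of $\mathbf v_n$ are at most $|\mathcal T|(a\ell_n+2a)^a$, and the sequence $\mathbf v_0,\ldots,\mathbf v_{n^*}$ is strictly decreasing in the lexicographic order.*

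*Proof.* Suppose that $\alpha\in V_n$ contains a constant $b\notin K_n\cup\Gamma$. Since $|\Gamma|=a$, some $b'\in\Gamma$ does not occur in $\alpha$. Exchanging $b$ and $b'$ gives an atom of $V_n$ strictly above $\alpha$. So the maximal atoms are over $K_n\cup\Gamma\cup O_m$, which yields the bound.

Each $V_n$ is the downward closure of its maximal atoms. Let $r$ be the largest dimension in which $V_n$ and $V_{n+1}$ have different maximal atoms. A maximal atom of $V_{n+1}$ of dimension $r$ is also maximal in $V_n$. Otherwise it would lie strictly below a maximal atom of $V_n$ of larger dimension, and that atom belongs to $V_{n+1}$ by the choice of $r$. So $V_{n+1}$ has strictly fewer maximal atoms of dimension $r$. □

**Finalizing the Proof of the Rank Theorem.** The bounds in Lemmas 5.9 and 5.10 are primitive recursive. So there is an absolute constant $c_0\ge2$ such that, with
$$x_0=F_{c_0}(|\mathcal T|+c_0),\qquad x_{n+1}=F_{c_0}(x_n),$$
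both $\ell_n$ and the entries of $\mathbf v_n$ are at most $x_n$.

We claim that if $\mathbf v_n,\ldots,\mathbf v_{n'}$ agree outside their last $r$ coordinates, then $x_{n'+1}\le F_{c_0+r}(x_n)$. For $r=0$, we have $n'=n$ and the claim holds. For $r+1$, the first of the last $r+1$ coordinates is non-increasing and starts at a value of at most $x_n$. It therefore splits the sequence into at most $x_n+1$ blocks on which it is constant. Applying the induction hypothesis to each block in turn gives
$$x_{n'+1}\le F_{c_0+r}^{\,x_n+1}(x_n)=F_{c_0+r+1}(x_n).$$

Taking $r=a+1$, we obtain
$$d\ \le\ \ell_{n^*+1}\ \le\ x_{n^*+1}\ \le\ F_{c_0+a+1}(x_0)\ <\ F_{c_0+a+2}(|\mathcal T|+c_0).$$
For $c_1=c_0+2$, this contradicts the definition of $d$. Theorem 5.2 follows. □

### 5.5 Deciding $\mathsf{CT}(\mathbb{WG})$ via MSOL

By the Rank Theorem, $\mathcal T\notin\mathbb{CT}$ iff some derivation from some database creates a null of rank $d$. A null of bounded rank depends on boundedly many constants. This allows us to unfold such a derivation into a finite tree, and to describe it in Monadic Second-Order Logic (MSOL). The details are in Appendix B.

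**Lemma 5.11.** *Given a set $\mathcal T$ of single-head TGDs and $d\ge1$, one can decide in primitive recursive time whether some derivation from some database creates a null of rank $d$. If so, one can construct such a database within the same time.*

Run this procedure with $d=F_{a+c_1}(|\mathcal T|+c_1)$. The total time, including the computation of $d$, is bounded by a fixed primitive recursive function of $d$, and hence by $F_{a+c}(|\mathcal T|+c)$ for a suitable $c$. Applying Theorem 5.2 to the database that it returns gives the bound on the witness. This proves Theorem 5.1. Since $a\le|\mathcal T|$, the problem belongs to $\mathbf F_\omega$, which completes the proof of Theorem 3.2. □

## 6 Chase Termination & Multi-Head TGDs

We now allow conjunctions in heads. A trigger is active if its frontier values cannot be extended to a homomorphism from the whole head into the instance, and a step adds the whole head. Weak guardedness and $\mathbb{CT}$ are defined as before. Fairness now matters.

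**Theorem 6.1.** *Membership in $\mathbb{CT}$ is undecidable for weakly guarded sets of arity three in which one TGD has two head atoms, and all the others have one head atom and no existential variables.*

*Proof.* Inclusion of context-free languages is undecidable [1]. We may assume that the two grammars $G_1,G_2$ do not generate the empty word, are in Chomsky normal form, and have disjoint sets of nonterminals. Let their start symbols be $A_1$ and $A_2$. Each terminal $b$ gives a binary predicate $E_b$.

The productions $A\to b$ and $A\to BC$ of $G_1$ give, respectively, the TGDs
$$N(z,s,t),E_b(x,y)\to A(z,x,y),\qquad B(z,x,y),C(z,y,y')\to A(z,x,y').$$
Those of $G_2$ give
$$E_b(x,y)\to A(x,y),\qquad B(x,y),C(y,y')\to A(x,y').$$
Finally, we add
$$
\begin{aligned}
N(z,s,t)\ &\to\ \mathit{Next}(z,s),\\
A_2(s,t)\ &\to\ N(s,s,t),\\
\sigma:\quad N(z,s,t),\ \mathit{Next}(z,s),\ A_1(z,s,t)\ &\to\ \exists w\ \mathit{Next}(z,w),\ N(w,s,t).
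\end{aligned}
$$
In every body, each variable other than $z$ occurs at an unaffected position. So the set is weakly guarded. We show that it belongs to $\mathbb{CT}$ iff $L(G_1)\subseteq L(G_2)$.

Suppose that some word lies in $L(G_1)\setminus L(G_2)$. Let $D$ consist of a simple path from $s$ to $t$ that spells this word, and the fact $N(z_0,s,t)$ for a further constant $z_0$. Take a derivation that is fair or ends without active triggers. Its atoms form a model. They do not include $A_2(s,t)$, and hence do not include $N(s,s,t)$.

Let $z$ be $z_0$ or a null such that $N(z,s,t)$ holds. Then the body of $\sigma$ holds for $(z,s,t)$, and the witness for its head is not $s$. The only other $\mathit{Next}$-successors of $z$ are nulls created by applying $\sigma$ to $z$. So $z$ gives rise to a new null $w$ with $N(w,s,t)$, and the derivation is infinite.

Conversely, consider a fair infinite derivation from any database $D$. It applies $\sigma$ infinitely often with the same constants $s,t$, and one of these applications maps $z$ to a null. For a null $z$, the atom $A_1(z,s,t)$ can come only from a parse tree of $G_1$. So $D$ has a path from $s$ to $t$ that spells a word of $L(G_1)$.

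If this word were in $L(G_2)$, then fairness would eventually produce $N(s,s,t)$. From then on, $w=s$ would satisfy every trigger of $\sigma$ with these values of $s,t$, a contradiction. □

## 7 Future Work

We leave three questions open.

1. For fixed arity, our lower and upper bounds differ by a constant number of levels of the fast-growing hierarchy. What is the exact level, and what is the least arity at which the problem is non-elementary?
2. Does the Rank Theorem hold for weakly frontier-guarded TGDs, where only nulls in the frontier have to be guarded? The proof of Lemma 5.3 does not apply to them.
3. For weakly guarded TGDs, can one decide whether every database has at least one terminating derivation?

## A Proofs from Section 4

### A.1 Proof of Proposition 4.3

Only positions that hold $u$, $z$ or $w$ in (R1)–(R5) can be affected. In each rule, the first body atom contains all of these variables that occur in the body. So $\mathcal T_P\in\mathbb{WG}$. The predicate $G_e$ has arity $|\bar y|+m+4$, which gives the bound on the arity.

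**Item (1).** Take an infinite run with nodes $q_n$ and stores $\Sigma_n$, for $n\ge0$. Let $z_{-1}\ne z_0$ be constants. The database consists of $\mathit{Dom}(c)$ for $c\in\Delta$, the fact $\mathit{At}_{q_0}(z_{-1},z_0)$, and $R(z_{-1},z_0,\bar c)$ for $\bar c\in\Sigma_0(R)$.

We maintain the following invariant before stage $n$:

- $z_{n-1}\ne z_n$;
- the atoms that attach $(q_n,\Sigma_n)$ to $(z_{n-1},z_n)$ are present;
- no $G$-atom has second argument $z_n$.

In stage $n$, apply (R1) and (R2) for the edge and the parameters of the next step of the run. All the inequalities hold, including $s_0\ne t_0$. So none of the added atoms matches the key of (R3), and (R3) creates a null $z_{n+1}$. Rules (R4) and (R5) then restore the invariant. This gives an infinite derivation.

**Item (2).** Let $I$ be the set of atoms of an infinite derivation from $D$. For a null $w$, let $\mathrm{par}(w)$ be the second argument of its birth atom. Call a pair $(u,z)$ *admissible* if both terms are constants, or $u=z$, or $z$ is a null with $u=\mathrm{par}(z)$.

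By induction on the derivation, the first two arguments of each atom other than a $\mathit{Dom}$-fact form an admissible pair. So do the second and the last argument of each $G$-atom. Parameters are bound only to constants. Hence each term is the second argument of finitely many keys of (R3), and so it is the parent of finitely many nulls. There are infinitely many nulls. By König's Lemma, there are a constant $z_0$ and nulls $z_1,z_2,\ldots$ with $z_n=\mathrm{par}(z_{n+1})$.

Fix $n\ge1$, and consider the application of (R3) that creates $z_{n+1}$. Let it use the edge $e_n$ and the parameter values $\bar c_n$. It has $z=z_n$ and $u\in\{z_{n-1},z_n\}$. Below, $\bar s$ and $\bar s^{\,i}$ stand for their values under this trigger.

We show, by downward induction on $i$, that $G_{e_n}[\bar s^{\,i};z_n]$ is present at that moment and that $s_i\ne t_i$. For $i=m$, this atom is the body of the trigger. Whenever the atom is present, we have $\bar s^{\,i}\ne\bar s$, because the trigger is active. So $s_i\ne t_i$, and $\bar s^{\,i}$ differs from every $\bar s^{\,j}$ with $j\ne i$. The second and the last argument of the atom are the same null, so it is neither in $D$ nor a result of (R3). It was therefore produced by (R2) for $i$ if $i>0$, and by (R1) if $i=0$. The body of that rule is present, which continues the induction.

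It follows that $u=z_{n-1}$, that $\bar c_n$ satisfies the inequalities of $e_n$, and that the body of (R1) for $e_n$ holds at $(z_{n-1},z_n,\bar c_n)$. Put
$$\Sigma_n(R)=\{\bar c: R(z_{n-1},z_n,\bar c)\in I\}.$$
This is a store over $\mathsf{dom}(D)$, and $\bar c_n$ passes the test of $e_n$ in it.

The birth atom of $z_{n+1}$ is the only $G$-atom with second argument $z_n$ and last argument $z_{n+1}$. By (R4), the source of $e_{n+1}$ is therefore the target of $e_n$. By (R5), $\Sigma_{n+1}$ is included in the result of updating $\Sigma_n$ along $e_n$ with $\bar c_n$. By monotonicity, the edges $e_1,e_2,\ldots$ with the parameters $\bar c_1,\bar c_2,\ldots$ form an infinite run from the store $\Sigma_1$. □

## B Proofs from Section 5

### B.1 Proof of Lemma 5.3

We show by induction that every null in a local atom is local or belongs to $O$. This holds for $\beta$, and non-local steps add non-local atoms.

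Consider a local step. Its key contains a local null, which occurs in the image of the weak guard. That image is thus a local atom, and it contains all the nulls in the image of the body. So all those nulls are local or belong to $O$, and the same holds for the added atom.

It also follows that each body atom of a local step is either local or in $Y$. Hence the local steps, taken in order from $Y\cup\{\beta\}$, find their bodies. Their triggers are active: a key with a local null can be matched only by a local atom, and the local atoms present are the same as in $\delta$. □

### B.2 Proofs of Lemmas 5.5 and 5.6

Both lemmas use the following claim.

**Claim B.1.** *Consider states with indices $q,q+1,\ldots$ that satisfy (T1) and (T3). Let $\delta$ be a derivation of proper atoms with constants from $\Delta$ such that:*

- *$\beta_q$ is in its first instance, and is the only atom there with a null of $Z_q$;*
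- *for $m>q$, the nulls of $Z_m$ can enter $\delta$ only through a step that has key $\kappa_m$ and adds $\beta_m$;*
- *all the atoms of $\delta$ over $\Delta\cup O_q$ belong to $Y_q$.*

*Let $m\ge q$ be such that $\beta_m$ occurs in $\delta$. Then all the atoms of $\delta$ over $\Delta\cup O_m$ belong to $Y_m$. Moreover, the $Z_m$-local steps of $\delta$ form a derivation $\delta_m$ from $S_m$ that contains all the $Z_m$-local atoms of $\delta$.*

*Proof.* For each $m$, the second conclusion follows from the first, by Lemma 5.3 applied to the part of $\delta$ that begins when $\beta_m$ is present. We prove the first by induction on $m$. It holds for $m=q$ by hypothesis.

By (T1), an atom of $\delta$ over $\Delta\cup O_{m+1}$ either is over $\Delta\cup O_m$ or contains a null of $Z_m$. In both cases it occurs in $\delta_m$. By (E1), it is entailed by $S_m$, and by (T3) it belongs to $Y_{m+1}$. □

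**Proof of Lemma 5.5.** For item (1), Claim B.1 applies to every derivation $\delta$ from $S_q$, by (E1) and (T4). Every match of $\kappa_p$, including $\beta_p$, contains a null of $Z_{p-1}$. If $\delta$ has such a match, then it contains $\beta_m$, and the match is $Z_m$-local by (T1). So $\delta$ and $\delta_m$ contain the same matches of $\kappa_p$.

For item (2), induction using (T3) shows that $M\supseteq S_{m-1}$. The claim then follows from (T2) and (T3). □

**Proof of Lemma 5.6.** Consider the given derivation from $D$. Let $X$ be a non-empty set of nulls that occur together in one of its atoms. We first show that $X$ is included in the birth atom of any member of $X$ of largest rank.

Take the first atom that contains $X$. Its key does not contain all of $X$, since otherwise the image of the weak guard would be an earlier such atom. So some members of $X$ are born in this atom, and they are exactly the members of largest rank.

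Now let $\beta_d$ be the birth atom of a null of rank $d$. Given $\beta_m$, let $Z_m$ be the set of nulls born in it, which have rank $m$. If $m>1$, then the largest rank in $O_m$ is $m-1$. Let $\beta_{m-1}$ be the birth atom of a member of $O_m$ of that rank. By the observation above and a comparison of ranks, (T1) holds.

Fix $i$ and put $Y_m=X(i,m)$. Then (T3) holds by definition. Claim B.1 applies, with $q=i$, to the part of the derivation that begins when $\beta_i$ is present. For $i\le m<p$, the derivation $\delta_m$ from $S_m$ contains $\beta_p$. This shows that $m$ reaches $p$, and by (E1) it gives (T2).

Finally, (T4) holds at $i$ because entailed atoms are proper. For the index $m+1$, consider any model that includes $S_m$. By (T2) and (T3), it includes an image of $S_{m+1}$ under a map that fixes $\Delta\cup O_{m+1}$ pointwise. By (E2), it contains every atom over $\Delta\cup O_{m+1}$ that $S_{m+1}$ entails. Each such atom is thus entailed by $S_m$, and belongs to $Y_{m+1}$. □

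### B.3 Proof of Lemma 5.11

Name the $i$-th null created from a key $\kappa$ by the expression $\bot_{\kappa,i}$. A term of rank at most $r$ is then an expression that mentions at most $a^r$ constants.

A *proof tree* is a finite tree in which each node $v$ carries an atom $\alpha_v$. Leaves carry facts. An inner node also carries a trigger, whose result is $\alpha_v$ and whose body atoms are carried by the children of $v$, one each. The *label* of a node consists of its atom and, for an inner node, the TGD and these body atoms. Write $v\prec v'$ if one of the following holds:

1. $v$ is a child of $v'$;
2. $v$ is a leaf and $v'$ is an inner node;
3. $v$ is an inner node, $\alpha_{v'}$ matches its key, and $\alpha_{v'}\ne\alpha_v$.

This is the "before" relation of [12], adapted to proof trees. Call a proof tree a *witness* if $\prec$ is acyclic, all terms have rank at most $d$, and the atom at the root contains a null of rank $d$. Call it *connected* if, for every constant, the nodes whose labels mention it, possibly inside the name of a null, form a connected set.

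**From a Witness to a Derivation.** Take the atoms of the leaves as the database. Process the inner nodes in a linear order that extends $\prec$, skipping a node if its atom is already present. By conditions (1) and (2), the body of each trigger is present. By conditions (2) and (3), a trigger that is not skipped is active. The resulting derivation creates a null of rank $d$.

**From a Derivation to a Connected Witness.** Cut the derivation at the first step that creates a null of rank $d$. Unfold the atom added by that step into a proof tree, using for each derived atom the step that added it.

For each constant, split the nodes that mention it into connected components, and give each component its own copy of the constant. The atom of a child is part of the label of its parent, so the result is a connected proof tree with the same ranks. Let $\pi$ map the copies back to their originals. Let $\tau(v)$ be the time at which $\pi(\alpha_v)$ was added, with $\tau(v)=0$ for leaves.

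We check that $v\prec v'$ implies $\tau(v)<\tau(v')$. This is clear for conditions (1) and (2). In case (3), $\pi(\alpha_{v'})$ matches the key used at time $\tau(v)$, so $\tau(v')\ge\tau(v)$. If equality held, then $v$ and $v'$ would be copies of the same step, and their keys would have the same variables at the same positions. Since $\alpha_{v'}$ matches the key of $v$, their terms would agree too. The keys would be equal, and so $\alpha_{v'}=\alpha_v$, which is excluded. Hence $\prec$ is acyclic.

**The MSOL Sentence.** A label mentions at most $K=|\mathcal T|\,a^{d+1}$ constants. A connected witness can therefore be written over a finite, computable alphabet of labels that use $2K$ names for constants. A name that occurs in two adjacent labels denotes the same constant in both. A constant that is new at a child receives a name not used by its parent.

Two occurrences of names denote the same constant iff they are the same name, and that name occurs in every label on the path between them. This is expressible in MSOL. For given labels, equality of atoms and matching of keys are Boolean combinations of such conditions. So $\prec$ and its acyclicity are expressible as well, and the other requirements on a witness are local.

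The resulting sentence can be constructed in time primitive recursive in $|\mathcal T|$ and $d$. Its satisfiability over finite trees of bounded degree can be decided by translating it into a tree automaton [23], which takes primitive recursive time. If it is satisfiable, the automaton provides a witness, and the leaves of that witness give the required database. □
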